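# Reversal Centrality: Attaining the Cramér–Rao Bound on General Comparison Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rank Centrality, due to Negahban, Oh and Shah, scores $n$ items by the time spent at each by a random walk that moves from the loser of a comparison to its winner. Under the Bradley–Terry–Luce (BTL) model, its known error bounds on general comparison graphs involve a spectral gap.

We change the walk in one respect: it reverses the recorded outcome of each comparison that it crosses. Let $R_{ij}$ be the Cramér–Rao bound for the log-ratio of two scores, which is an effective resistance, and let $R=\max_{i,j}R_{ij}$. If $R\log n$ is below an absolute constant, the new walk estimates all log-ratios simultaneously with errors $O(\sqrt{R_{ij}\log n})$. If $R\log n\to0$, each error is asymptotically normal with variance $R_{ij}$. Nothing is assumed about the spectral gap, the degrees, the range of the scores, or the number of comparisons per pair.

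A lower bound, valid for every graph and score vector, shows that the leading constant and the order of the condition on $R$ are optimal. We also give graphs with $R\log n\to0$ on which both Rank Centrality and the maximum likelihood estimator are inconsistent.

## 1. Introduction

An analyst who ranks players, products or language models from pair-wise comparisons rarely chooses which pairs are compared. The comparison graph may have clusters, a geographic structure, or very unequal degrees, and many pairs meet only once. The Cramér–Rao bound suggests how accurately each ratio of scores can be learned on such a graph. We ask whether one estimator reaches this accuracy on all graphs, as soon as there are enough data to estimate all the ratios reliably. We show that a modified random walk does so.

**Related work.** Suppose that each edge carries $k$ comparisons. Let $b$ be the ratio of the largest score to the smallest, $\kappa=d_{\max}/d_{\min}$ the ratio of the extreme degrees, and $\xi$ the absolute spectral gap of the simple random walk. Theorem 1 of Negahban, Oh and Shah (2017) bounds the distance between Rank Centrality and the normalized true scores $\tilde\pi$. With high probability,
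$$
\frac{\|\pi^{\rm RC}-\tilde\pi\|}{\|\tilde\pi\|}\le \frac{Cb^{5/2}\kappa}{\xi}\sqrt{\frac{\log n}{k\,d_{\max}}}
\qquad\text{if}\qquad k\,d_{\max}\ge \frac{Cb^5\kappa^2}{\xi^2}\log n. \tag{1}
$$

For Erdős–Rényi graphs and bounded $b$, optimal entrywise rates, constants and limit laws are now known (Chen et al. 2019, Chen, Gao and Zhang 2022, Gao et al. 2023). Yang et al. (2024) and Lee et al. (2026) allow an adversary to add edges to such graphs.

For general graphs, Hajek et al. (2014) and Shah et al. (2016) bound the Euclidean error of the maximum likelihood estimator (MLE) through a spectral gap. Hendrickx et al. (2019, 2020) identified effective resistance as the right parameter when every edge carries many comparisons. Chen (2023) proved pair-wise resistance bounds for the MLE under an additional condition on electrical flows, and designed separate algorithms for sparsely sampled grids.

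The closest results are two recent ones. Both use the second smallest eigenvalue $\lambda$ of the Laplacian weighted by the numbers of comparisons.

- Yang and Ma (2026) show that the MLE and Rank Centrality have entrywise error $O(b\log^{3/2}n/\sqrt\lambda)$ when $\lambda\ge Cb^2\log n$. They leave pair-specific errors as a question.
- Han, Luo and Xu (2026) assume bounded $b$ and $\lambda\gg\log^2n$. They bound the error of the MLE for a pair $i,j$ by $O(\sqrt{R_{ij}\log n}+\log^2n/\lambda)$, and prove asymptotic normality when $\lambda^2R_{ij}\gg\log^4n$.

**Our contributions.** We introduce an estimator, *Reversal Centrality*, whose error for every pair is $O(\sqrt{R_{ij}\log n})$ under the single hypothesis $R\log n\le c$ (Theorem 1). Since $R\le 8b/\lambda$, this hypothesis is weaker than those of the two recent results. It can hold even when $\lambda\to0$. The bound has no remainder term, and its leading constant is asymptotically exact. In the parameters of (1) it gives
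$$
\frac{\|\pi-\tilde\pi\|}{\|\tilde\pi\|}\le\max_i\Big|\frac{\pi_i}{\tilde\pi_i}-1\Big|\le C\sqrt{\frac{b\kappa}{\xi}}\sqrt{\frac{\log n}{k\,d_{\max}}}
\qquad\text{if}\qquad k\,d_{\max}\ge \frac{Cb\kappa}{\xi}\log n. \tag{2}
$$
Theorem 3 is a matching lower bound. Theorem 4 shows that a change of estimator is needed, because Theorem 1 is false for Rank Centrality and for the MLE.

The main technical result is Lemma 3. Given the numbers of wins of all items other than $i$ and $j$, the number of wins of $i$ still has variance close to $1/R_{ij}$. We prove this by revealing the other items one at a time and comparing each step with a step of Gaussian elimination.

Several ideas are borrowed. Conditioning away nuisance parameters is the classical remedy (Andersen 1970) for the inconsistency found by Neyman and Scott (1948). Ratios of coefficients are the classical unbiased estimators for power series distributions (Roy and Mitra 1957). A walk that flips the edges it crosses is a worm algorithm (Prokof'ev and Svistunov 2001). Isaev et al. (2020) use the BTL model to count orientations of well-connected graphs. Our proof uses the strongly Rayleigh measures of Borcea et al. (2009). The elimination is inspired by Kyng and Sachdeva (2016), and the final interpolation is modelled on the continuity arguments of random matrix theory (Erdős et al. 2009).

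**Organization.** Section 2 defines the model and the estimator. Section 3 states the upper and lower bounds, and Section 4 proves them. Section 5 lists what remains open.

**Notation.** The letters $c,C$ stand for positive absolute constants, which may differ between occurrences. We write $e_i$ for a standard basis vector, $\|\cdot\|$ for the Euclidean norm, and $\mathbb E[Y;\mathcal A]$ for $\mathbb E[Y1_{\mathcal A}]$. For a symmetric matrix $L$, the pseudo-inverse is $L^\dagger$, and $L(\phi)=\phi^TL\phi$. For a probability vector $q$, put $\operatorname{Var}_q(\psi)=\sum_uq_u\psi_u^2-(q\cdot\psi)^2$. The open upper half-plane is $\mathbb H$.

## 2. Model, Problem Statement and Algorithm

### 2.1. Model

**Comparisons.** Let $G=([n],E)$ be a connected graph with $n\ge2$. Item $i$ has a score $w_i>0$. Each edge $\{i,j\}$ carries $k_{ij}\ge1$ comparisons. Each of these is won by $i$ with probability $w_i/(w_i+w_j)$, and all outcomes are independent. Put $\tilde\pi_i=w_i/\sum_lw_l$ and $b=\max_{i,j}w_i/w_j$. The error of an estimate $\pi$ on a pair is
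$$
\Delta_{ij}=\log\frac{\pi_i}{\pi_j}-\log\frac{w_i}{w_j},
$$
which we regard as infinite if $\pi_i\pi_j=0$.

**Wins and resistances.** Let $S_i$ be the number of comparisons won by $i$. The covariance matrix of $S$, which is also the Fisher information for $\log w$, is the Laplacian
$$
L=\sum_{\{i,j\}\in E}k_{ij}\frac{w_iw_j}{(w_i+w_j)^2}(e_i-e_j)(e_i-e_j)^T.
$$
The Cramér–Rao bound for $\log(w_i/w_j)$ is the effective resistance $R_{ij}=(e_i-e_j)^TL^\dagger(e_i-e_j)$. We put $R=\max_{i,j}R_{ij}$. By Dirichlet's principle,
$$
1/R_{ij}=\min\{L(\phi):\phi_i=1,\ \phi_j=0\}. \tag{3}
$$
The minimizer takes values in $[0,1]$ and equals $L^\dagger(e_i-e_j)/R_{ij}$ up to an additive constant. For any Laplacian, we call the right side of (3) the *conductance* between $i$ and $j$.

Draw each comparison as an arc from its loser to its winner. Let $N(s)$ be the number of orientations of the comparisons whose vector of wins is $s$. This number does not depend on $w$, and
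$$
p(s):=\mathbb P(S=s)=\frac{N(s)\prod_iw_i^{s_i}}{\prod_{\{i,j\}\in E}(w_i+w_j)^{k_{ij}}}. \tag{4}
$$

### 2.2. Reversal Centrality

Fix any item $o$ in advance, and let $m_{\max}=\max_i\sum_jk_{ij}$.

> **Reversal Centrality**
>
> **Input:** the recorded outcomes. **Output:** scores $\pi$.
>
> 1. Start at $o$.
> 2. At item $i$, select at most one comparison. Each comparison currently recorded as lost by $i$ is selected with probability $1/m_{\max}$.
> 3. If one is selected, move to its winner and *reverse its recorded outcome*. Otherwise stay. Return to step 2.
> 4. Let $\pi_i$ be the long-run fraction of time spent at $i$.

Without the reversal in step 3, this is Rank Centrality.

**Proposition 1.** *Almost surely with respect to the walk,*
$$
\pi_i=\frac{N(S+e_o-e_i)}{\sum_jN(S+e_o-e_j)}. \tag{5}
$$

Formula (5) explains the reversal. Summing against (4) gives
$$
\mathbb E[\pi_i/\pi_o]=(w_i/w_o)\,\mathbb P\big(N(S-e_o+e_i)>0\big).
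$$
Thus the ratios are unbiased apart from a boundary effect, however far $i$ is from $o$.

The estimator can be approximated in randomized polynomial time. Let $m$ be the total number of comparisons. Form the $m\times m$ zero–one matrix with a row for each comparison and $s_i$ columns for item $i$, with a one where the item takes part in the comparison. Its permanent is $N(s)\prod_is_i!$, as in the reduction of Mihail and Winkler (1996). Jerrum et al. (2004) approximate a zero–one permanent within a factor $1\pm\delta$, with probability $1-\delta'$, in time polynomial in $m$, $1/\delta$ and $\log(1/\delta')$. Since $R_{ij}\ge4/m$, the choice $\delta=m^{-2}$ makes this error negligible. Our theorems concern the exact value (5).

## 3. Main Results

### 3.1. Reversal Centrality: Error bound for general graphs

Let $Z_{ij}=(e_i-e_j)^TL^\dagger(S-\mathbb ES)$. This linear statistic has mean zero and variance $R_{ij}$.

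**Theorem 1.** *There are absolute constants $c,C$ with the following property. Let $0<\varepsilon\le1/10$, and suppose that $CR\log n\le\varepsilon^2$. Then there is an event $\mathcal A$ of probability at least $1-e^{-c\varepsilon^2/R}$, on which $\max_{i,j}|\Delta_{ij}|\le\varepsilon$, such that for all $i\ne j$ and $\tau>0$,*
$$
\mathbb P\big(\mathcal A\cap\{|\Delta_{ij}|\ge\tau\}\big)\le3\exp\Big(-(1-2\varepsilon)\frac{\tau^2}{2R_{ij}}\Big), \tag{6}
$$
$$
\mathbb E[\Delta_{ij}^2;\mathcal A]\le(1+C\varepsilon)R_{ij}, \tag{7}
$$
$$
\mathbb E[(\Delta_{ij}-Z_{ij})^2;\mathcal A]\le C\varepsilon R_{ij}. \tag{8}
$$

Let $\hat\theta$ and $\theta$ be the vectors $\log\pi$ and $\log w$, each centered to have sum zero.

**Corollary 1.**

*(a) If $R\log n\le c$, then with probability at least $1-n^{-10}$,*
$$
|\Delta_{ij}|\le C\sqrt{R_{ij}\log n}\ \text{ for all }i,j,\qquad \max_i|\pi_i/\tilde\pi_i-1|\le C\sqrt{R\log n}.
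$$

*(b) In the setting of Theorem 1,*
$$
\mathbb E[\|\hat\theta-\theta\|^2;\mathcal A]\le(1+C\varepsilon)\operatorname{tr}L^\dagger,\qquad
\mathbb E[\|\pi-\tilde\pi\|^2;\mathcal A]\le(1+C\varepsilon)R\,\|\tilde\pi\|^2.
$$

*(c) Along any sequence of models and pairs with $R\log n\to0$, the ratio $\Delta_{ij}/\sqrt{R_{ij}}$ converges in law to a standard normal variable.*

### 3.2. Reversal Centrality: Error bound for random graphs

**Theorem 2.** *Draw an Erdős–Rényi graph with edge probability $d/n$. Before any outcome is drawn, add arbitrary edges and assign at least $k$ comparisons to every edge. If $d\ge C\log n$ and $kd\ge Cb\log n$, then with probability at least $1-2n^{-10}$,*
$$
\frac{\|\pi-\tilde\pi\|}{\|\tilde\pi\|}\le\max_i\Big|\frac{\pi_i}{\tilde\pi_i}-1\Big|\le C\sqrt{\frac{b\log n}{kd}}.
$$

**Remarks.** First, $w_iw_j/(w_i+w_j)^2\ge1/(4b)$. Hence the smallest nonzero eigenvalue of $L$ is at least $\lambda/(4b)$, and
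$$
R\le 8b/\lambda. \tag{9}
$$
Corollary 1(a) therefore gives entrywise error $C\sqrt{b\log n/\lambda}$ when $\lambda\ge Cb\log n$. This is smaller than the bound of Yang and Ma by a factor $\sqrt b\,\log n$. If all $k_{ij}=k$, then $\lambda\ge k\xi d_{\min}$, and (2) follows.

Second, (9) can be very wasteful. On a three-dimensional cubic grid with bounded $b$, we have $R\asymp1/k$ and $\lambda\asymp kn^{-2/3}$. Theorem 1 applies once $k\ge C\log n$. The condition $\lambda\ge C\log n$ needs $k$ of order $n^{2/3}\log n$.

### 3.3. Information-theoretic lower bound

The Cramér–Rao inequality concerns unbiased estimators. The next bound applies to all estimators.

**Theorem 3.** *Fix $G$, $(k_{ij})$, $w$, a pair $i\ne j$, and $\tau>0$. For every estimator $\hat\delta$ there is a score vector $w'$ with $\max_l|\log(w'_l/w_l)|\le\tau$ and*
$$
\mathbb P_{w'}\Big(\Big|\hat\delta-\log\frac{w'_i}{w'_j}\Big|\ge\tau\Big)\ge\frac12\exp\Big(-\frac{e^\tau\tau^2}{2R_{ij}}-\frac{\tau}{\sqrt{R_{ij}}}\Big).
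$$
*Here $R_{ij}$ is computed at $w$. All resistances at $w'$ are within a factor $e^\tau$ of those at $w$.*

Take $\tau=1$ and a pair with $R_{ij}=R$. Then constant accuracy with failure probability $n^{-10}$, throughout a neighborhood of $w$, forces $R\log n\le C$. So the hypothesis of Corollary 1(a) has the right order on every instance.

Next let $n\to\infty$ and $R\log n\to0$, and take $\tau=\sqrt{2aR_{ij}\log n}$ with $a>0$ fixed. Theorem 1 bounds the failure probability above by $n^{-a+o(1)}$. Theorem 3 bounds the worst failure probability near $w$ below by $n^{-a+o(1)}$. So the constant in the exponent of (6) is optimal.

### 3.4. Rank Centrality and MLE: Inconsistency

**Theorem 4.** *For each $k$ there is a model with $n\asymp k^6$ items, $k$ comparisons per edge, $b=4$ and $R\le C/k$, for which the following holds. Let $\pi'$ be either Rank Centrality or the unconstrained MLE, normalized to have sum one. With probability tending to one as $k\to\infty$,*
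$$
\frac{\|\pi'-\tilde\pi\|}{\|\tilde\pi\|}\ge c\sqrt k .
$$

On the same models, Corollary 1 bounds the error of Reversal Centrality by $C\sqrt{\log k/k}$.

### 3.5. Discussion of Results

The models of Theorem 4 are long chains of wide blocks. Within each block, both classical estimators have a bias of order $1/k$. Widening a block reduces its resistance but leaves this bias in place, and the biases add up along the chain. A bound for either estimator must therefore involve more than $R$, as those of Chen, of Yang and Ma, and of Han, Luo and Xu do. By Theorems 1 and 3, the estimation problem itself has no such obstruction.

## 4. Proofs

### 4.1. Proof of Theorem 1: General graph

A *Bernoulli sum* is an integer constant plus a finite sum of independent Bernoulli variables. The first lemma collects what we need about them. Its ratio estimates follow the tilting method described by Pitman (1997).

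**Lemma 1.** *Let $W$ be a Bernoulli sum with mass function $P$, mean $\mu$ and variance $D>0$. Put $\Lambda(\tau)=\log\mathbb Ee^{\tau(W-\mu)}$ and $\tau_s=\log(P(s-1)/P(s))$.*

*(i) We have $De^{-|\tau|}\le\Lambda''(\tau)\le De^{|\tau|}$. Also $\mathbb P(|W-\mu|\ge t)\le2e^{-t^2/(4D)}$ for $0\le t\le D$.*

*(ii) If $P(s-1)P(s)>0$, then $s-\mu-1\le\Lambda'(\tau_s)\le s-\mu$.*

*(iii) If $|s-\mu|+1\le D/2$, then $P(s-1)P(s)>0$ and $|\tau_s|\le2(|s-\mu|+1)/D$.*

*(iv) If $|s-\mu|+2\le D/2$, then*
$$
|P(s)-2P(s-1)+P(s-2)|\le C\,\frac{D+(s-\mu)^2}{D^2}\min_{0\le l\le2}P(s-l).
$$

Call a random vector $X\in\mathbb Z_{\ge0}^U$ *strongly Rayleigh* (SR) if its coordinates have a constant sum and its generating polynomial $g(z)=\mathbb E\prod_uz_u^{X_u}$ is *stable*, meaning that it has no zero in $\mathbb H^U$. The vector $S$ is SR, because its generating polynomial is a product of factors $(w_iz_i+w_jz_j)/(w_i+w_j)$.

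**Lemma 2.** *Let $X$ be SR on $U$, with $|U|\ge2$. Let $v\in U$, and let $P$ be the mass function of $X_v$. When $P(s)>0$, let $L^s$ be the covariance matrix of $(X_u)_{u\ne v}$ given $X_v=s$, and put $m^s_u=\mathbb E[X_u\mid X_v=s]-\mathbb EX_u$ for $u\ne v$.*

*(i) $X_v$ has the law of a Bernoulli sum. Given $X_v=s$, the other coordinates are SR.*

*(ii) If $P(s)P(s+1)>0$, then $q=m^s-m^{s+1}$ is a probability vector, and for all $\psi$,*
$$
|L^s(\psi)-L^{s+1}(\psi)|\le\operatorname{Var}_q(\psi).
$$

*(iii) Represent $P$ as the law of $s_0+\sum_aB_a$, with independent Bernoulli variables $B_a$ of means $p_a\in(0,1)$. Let $P_a$ be the mass function of this sum with $B_a$ omitted. For $u\neq v$ there are $\gamma_{ua}\ge0$ such that*
$$
P(s)\,m_u^s=\sum_a\gamma_{ua}\big(P_a(s)-P_a(s-1)\big),\qquad\sum_a\gamma_{ua}=-\operatorname{Cov}(X_u,X_v).
$$

By (iii) and the constant sum, the covariance matrix of an SR vector is a weighted graph Laplacian. For such a vector, define the random variable
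$$
V_{xy}=\operatorname{Var}\big(X_x\mid X_u,\ u\ne x,y\big)=V_{yx}.
$$

**Lemma 3.** *Let $X$ be SR on $[n]$, with a covariance Laplacian of rank $n-1$. Let $R_{xy}$ be its effective resistances and $R$ their maximum. If $0<\varepsilon\le1/10$ and $CR\log n\le\varepsilon^2$, then for all $x\ne y$,*
$$
\mathbb P\big(V_{xy}<(1-\varepsilon)/R_{xy}\big)\le e^{-c\varepsilon^2/R}.
$$

*Proof of Theorem 1.* Define
$$
\ell_{ij}(s)=\log\frac{p(s-e_i+e_j)}{p(s)},\qquad
\mathcal G_{ij}=\Big\{s:\ p(s)>0,\ \ V_{ij}(s)\ge\frac{1-\varepsilon}{R_{ij}},\ \ |\ell_{ij}(s)|\le\varepsilon\Big\}.
$$
Fix $i\ne j$, and let $\mathcal F$ be generated by the coordinates of $S$ other than $i,j$. By Lemma 2(i), $S_i$ given $\mathcal F$ is a Bernoulli sum. Write $\mu$, $V=V_{ij}$ and $\Lambda$ for its mean, variance and centered log-moment generating function. Put $Y=S_i-\mu$. Then $\ell:=\ell_{ij}(S)$ is the quantity $\tau_{S_i}$ of Lemma 1.

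If $V\ge(1-\varepsilon)/R_{ij}$, the hypothesis on $R$ gives $V\ge4/\varepsilon^2$. By Lemma 1(iii), $|Y|\le\varepsilon V/4$ then implies $|\ell|\le\varepsilon$. Lemmas 1(i) and 3 yield
$$
\mathbb P(S\notin\mathcal G_{ij})\le3e^{-c\varepsilon^2/R}. \tag{10}
$$

*Removing the starting point.* Put $S^j=S+e_o-e_j$ and
$$
\mathcal A=\{S^j\in\mathcal G_{ij}\text{ for all }i\ne j\}.
$$
On $\mathcal A$, equations (4) and (5) give $\Delta_{ij}=\ell_{ij}(S^j)$, so $|\Delta_{ij}|\le\varepsilon$. If $j\ne o$ and $s\in\mathcal G_{jo}$, then $p(s)\le e^\varepsilon p(s+e_o-e_j)$. Hence, for every $f\ge0$,
$$
\mathbb E[f(S^j);S\in\mathcal G_{jo}]\le e^\varepsilon\,\mathbb Ef(S).
$$
Apply this to the indicator of $\mathcal G_{ij}^c$ and use (10). A union bound gives $\mathbb P(\mathcal A^c)\le9n^2e^{-c\varepsilon^2/R}$, and the hypothesis on $R$ absorbs the prefactor.

Since $S^o=S$, the event $\mathcal A$ implies $S\in\mathcal G_{jo}$ for every $j\ne o$. Therefore, for all $i\ne j$ and $f\ge0$,
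$$
\mathbb E[f(S^j);\mathcal A]\le e^\varepsilon\,\mathbb E[f(S);S\in\mathcal G_{ij}]. \tag{11}
$$

*The tail bound.* We may assume $\tau\le\varepsilon$. On $\{S\in\mathcal G_{ij}\}$, Lemma 1(ii) shows that $\ell\ge\tau$ implies $Y\ge\Lambda'(\tau)$, and that $\ell\le-\tau$ implies $Y\le\Lambda'(-\tau)+1$. For $t=\pm\tau$,
$$
t\Lambda'(t)-\Lambda(t)=\int_0^tu\Lambda''(u)\,du\ge e^{-\varepsilon}V\tau^2/2.
$$
By Chernoff's inequality, the two events for $Y$ have total conditional probability at most $(1+e^\varepsilon)\exp(-e^{-\varepsilon}V\tau^2/2)$. Now (11) gives (6), since $e^\varepsilon(1+e^\varepsilon)\le3$ and $e^{-\varepsilon}(1-\varepsilon)\ge1-2\varepsilon$.

*The second moment.* On $\{S\in\mathcal G_{ij}\}$, Lemma 1 gives $|\Lambda'(\ell)-V\ell|\le2\varepsilon V|\ell|$ and $|\Lambda'(\ell)-Y|\le1$. Thus
$$
|\ell-Y/V|\le2\varepsilon|\ell|+1/V. \tag{12}
$$
In particular $(1-2\varepsilon)|\ell|\le(|Y|+1)/V$. When $V\ge4/\varepsilon^2$ we have $\mathbb E[(|Y|+1)^2\mid\mathcal F]\le(1+\varepsilon)^2V$. It follows that $\mathbb E[\ell^2;S\in\mathcal G_{ij}]\le(1+C\varepsilon)R_{ij}$, and (11) gives (7).

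*The linear approximation.* Let $\phi$ minimize (3), and put $T=\phi\cdot(S-\mathbb ES)$. Then $Z_{ij}=R_{ij}T$. Replacing $S$ by $S^j$ changes $Z_{ij}$ by at most $R_{ij}$, and $R_{ij}^2\le\varepsilon R_{ij}$. By (11), it suffices to bound the second moment on $\{S\in\mathcal G_{ij}\}$ of
$$
\ell-R_{ij}T=(\ell-Y/V)+Y(1/V-R_{ij})-R_{ij}\mathbb E[T\mid\mathcal F]. \tag{13}
$$
Here we used $T=Y+\mathbb E[T\mid\mathcal F]$. The same identity shows that $Q=VR_{ij}$ satisfies
$$
1=\mathbb EQ+R_{ij}\,\mathbb E\big(\mathbb E[T\mid\mathcal F]\big)^2.
$$
Applying Lemma 3 at every level in $[\varepsilon,1/10]$ gives
$$
\mathbb E(1-Q)_+\le\varepsilon+\int_\varepsilon^{1/10}e^{-ct^2/R}\,dt+e^{-c/R}\le C\varepsilon.
$$
Since $\mathbb EQ\le1$, we get $\mathbb E|1-Q|\le C\varepsilon$.

The last term of (13) therefore has second moment $R_{ij}(1-\mathbb EQ)\le C\varepsilon R_{ij}$. The middle term contributes at most
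$$
R_{ij}\,\mathbb E[(1-Q)^2/Q;\ Q\ge1-\varepsilon]\le R_{ij}\,\mathbb E|1-Q|\le C\varepsilon R_{ij}.
$$
By (12), the first term contributes at most $C\varepsilon^2R_{ij}$. This proves (8). ∎

#### 4.1.1. Proof of Lemma 1

Tilting the law by $e^{\tau W}$ gives another Bernoulli sum, with mean $\mu+\Lambda'(\tau)$ and variance $\Lambda''(\tau)$. The variance of a summand of mean $p$ is multiplied by $e^\tau/(1-p+pe^\tau)^2$, which lies in $[e^{-|\tau|},e^{|\tau|}]$. This and Bernstein's inequality prove (i).

The mass function of a Bernoulli sum is log-concave. After tilting by $\tau_s$, the values $s-1$ and $s$ have equal positive probability, so both are modes. Darroch (1964) proved that every mode of a Bernoulli sum is within distance one of its mean. The tilted mean therefore lies in $[s-1,s]$, which is (ii).

The support of $W$ contains every integer in $[\mu-D,\mu+D]$, because $p(1-p)\le\min(p,1-p)$. Under the hypothesis of (iii), parts (i) and (ii) give
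$$
D(1-e^{-|\tau_s|})\le|\Lambda'(\tau_s)|\le|s-\mu|+1\le D/2.
$$
So $|\tau_s|\le\log2$. In this range $1-e^{-|\tau_s|}\ge|\tau_s|/2$, which proves (iii).

For (iv), the last argument applies to both $\tau_s$ and $\tau_{s-1}$. The three probabilities are thus within a factor two of $P(s-1)$. By (i) and (ii), $|\tau_s-\tau_{s-1}|\le4/D$. The second difference divided by $P(s-1)$ equals
$$
e^{-\tau_s}+e^{\tau_{s-1}}-2=\tau_{s-1}-\tau_s+O(\tau_s^2+\tau_{s-1}^2),
$$
and (iii) completes the proof. ∎

#### 4.1.2. Proof of Lemma 2

We use three standard facts.

- Differentiating a stable polynomial, or setting a variable to a real value, gives a stable polynomial or zero (Wagner 2011, Lemma 2.4).
- If $h$ is stable, then $\operatorname{Im}(\partial_uh/h)\le0$ on $\mathbb H^U$, as one sees by factoring $h$ in $z_u$. By continuity, this also holds at boundary points where $h\ne0$.
- A real rational function with nonnegative imaginary part on $\mathbb H$ has the form
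$$
\beta_0+\beta t-\sum_{l\ge1}\frac{\beta_l}{t-t_l},\qquad\beta_0,t_l\in\mathbb R,\quad\beta\ge0,\quad\beta_l>0. \tag{14}
$$

*Part (i).* The polynomial $f(t)=\mathbb Et^{X_v}$ is stable and has nonnegative coefficients. Its roots are therefore real and nonpositive, and $f(t)=t^{s_0}\prod_a(1-p_a+p_at)$. The coefficient $g_s$ of $z_v^s$ in $g$ equals $\partial_v^sg/s!$ at $z_v=0$. It is stable when $P(s)>0$, and $g_s/P(s)$ is the conditional generating polynomial.

*Part (ii).* Let $F=g_s/g_{s+1}$. This function is homogeneous of degree one and positive on the positive orthant. The second fact, applied to $\partial_v^sg$ at $z_v=0$, shows that $\operatorname{Im}F\ge0$ on $\mathbb H^{U\setminus v}$.

If $\psi$ has positive entries, then $t\mapsto F(\mathbf 1+t\psi)$ has the form (14), with all poles negative. Its first derivative at $0$ is nonnegative and its second derivative is nonpositive. Together with Euler's identity, the first statement shows that $q=\nabla F(\mathbf 1)/F(\mathbf 1)$ is a probability vector. The second says that $\psi^T\nabla^2F(\mathbf 1)\psi\le0$. This extends to all $\psi$, because homogeneity gives $\nabla^2F(\mathbf 1)\mathbf 1=0$.

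Put $h(t)=\log F(e^{t\psi})$, with the exponential taken coordinatewise. Up to a constant, $h$ is a difference of two log-moment generating functions. Hence $q=m^s-m^{s+1}$, and
$$
L^s(\psi)-L^{s+1}(\psi)=h''(0)=\frac{\psi^T\nabla^2F(\mathbf 1)\psi}{F(\mathbf 1)}+\operatorname{Var}_q(\psi)\le\operatorname{Var}_q(\psi).
$$
The function $z\mapsto1/F((1/z_u)_u)$ is also real rational, homogeneous of degree one, positive on the orthant, and of nonnegative imaginary part on $\mathbb H^{U\setminus v}$. Using it in place of $F$ replaces $h(t)$ by $-h(-t)$ and leaves $q$ unchanged. This gives $-h''(0)\le\operatorname{Var}_q(\psi)$.

The two inequalities are an infinitesimal form of the Wiener bounds for composite media; see Golden and Papanicolaou (1983). The nonnegativity of $q$ is a form of the stochastic covering property of Pemantle and Peres (2014).

*Part (iii).* Set $z_v=t$ and all other variables to $1$. Then $\partial_ug/g$ becomes $\mathbb E[X_ut^{X_v}]/f(t)$, whose negative has the form (14). This function is bounded on $(0,\infty)$, so it has no linear term and no pole at $0$. Its poles are among the points $-(1-p_a)/p_a$. Subtracting its value at $t=1$ gives
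$$
\frac{\mathbb E[(X_u-\mathbb EX_u)t^{X_v}]}{f(t)}=\sum_a\gamma_{ua}\frac{1-t}{1-p_a+p_at},\qquad\gamma_{ua}\ge0.
$$
Multiply by $f(t)$. Comparing coefficients gives the first identity, and differentiating at $t=1$ gives the second. ∎

#### 4.1.3. Proof of Lemma 3

Fix $x$, and put $V_*=\min_{v\ne x}V_{xv}$. The next lemma improves a weak lower bound on all these variances to a sharp bound on any one of them.

**Lemma 4.** *Let $X$ be SR on $[n]$, and suppose that its covariance has conductance $\mathcal C>0$ between $x$ and $y$. If $0<t\le1$ and $\alpha t\ge C\log n$, then*
$$
\mathbb P\big(V_*\ge\alpha,\ V_{xy}\le e^{-t}\mathcal C\big)\le4n\,e^{-c\alpha t^2}.
$$

Take $\alpha=1/(4R)$. We claim that $\mathbb P(V_*<\alpha)\le e^{-c\alpha}$. Lemma 3 then follows from Lemma 4 with $t=\varepsilon$, since the hypothesis on $R$ absorbs the prefactors.

To prove the claim, introduce $\lceil4\alpha\rceil$ artificial fair comparisons between $x$ and each $v\ne x$. Each adds $e_x$ or $e_v$ with equal probability, independently of everything else. Adding them one at a time gives vectors $X=X^{(0)},\dots,X^{(J)}$, where $J=(n-1)\lceil4\alpha\rceil$. All these vectors are SR. Their covariances increase, so all their conductances are at least $1/R=4\alpha$. Let $V_*^{(l)}$ be the variable $V_*$ for $X^{(l)}$.

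The artificial comparisons between $x$ and $y$ affect no other coordinate, and each adds $1/4$ to $V_{xy}$. Hence $V_*^{(J)}\ge\alpha$ always.

We next check that
$$
|V_*^{(l)}-V_*^{(l-1)}|\le1/2. \tag{15}
$$
Suppose that step $l$ compares $x$ with $v$. Then $V_{xv}$ increases by exactly $1/4$. For $y\ne x,v$, fix the coordinates outside $\{x,y,v\}$, which the step does not change. Given $X_v^{(l)}=s$, the law of coordinate $y$ is a mixture of its laws given $X_v^{(l-1)}=s$ and given $X_v^{(l-1)}=s-1$. If only one of these values is possible, $V_{xy}$ does not change. Otherwise, by Lemma 2(ii), the two means differ by at most $1$ and the two variances by at most $1/4$. The variance of the mixture is then within $1/4+1/4$ of each of the two variances, one of which is the old value of $V_{xy}$. This proves (15).

If $V_*^{(0)}<\alpha$, then (15) forces $V_*^{(l)}\in[\alpha,\alpha+1/2]$ for some $l\ge1$. For that $l$, some $V_{xy}^{(l)}$ is at most $2\alpha$, hence at most half the corresponding conductance. Lemma 4 with $t=\log2$, summed over $l$ and $y$, gives
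$$
\mathbb P(V_*<\alpha)\le4Jn^2e^{-c\alpha}.
$$
Since $J\le Cn\alpha$ and $\alpha\ge C\log n$, the claim follows. ∎

#### 4.1.4. Proof of Lemma 4

For a Gaussian vector, revealing a coordinate replaces the covariance by a Schur complement, which preserves conductances. The next lemma measures the loss for an SR vector.

**Lemma 5.** *There are absolute constants $c_0\in(0,1/5]$ and $C_0$ with the following property. Let $X$ be SR with covariance $L$, and let $x,y,v$ be distinct indices. Suppose that the conductance $\mathcal C$ between $x$ and $y$ is positive and that $D=\operatorname{Var}X_v\ge C_0$. Let $\phi$ be a minimizer defining $\mathcal C$, and put*
$$
\eta_v=\frac1{\mathcal C}\sum_{u\ne v}|L_{uv}|(\phi_u-\phi_v)^2,\qquad\mathcal T=\{|X_v-\mathbb EX_v|\le c_0D\}.
$$
*Let $\mathcal C'$ be the conductance between $x$ and $y$ of the conditional covariance given $X_v$. Then $\mathcal C'>0$ on $\mathcal T$, and for all $r\ge0$,*
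$$
\mathbb E[(\mathcal C/\mathcal C')^r;\mathcal T]\le\exp\big(C(r\eta_v+r^2\eta_v^2)/D\big).
$$

Reveal the coordinates other than $x,y$ in the following adaptive order, breaking all ties by a fixed rule. At each stage, the unrevealed coordinates are conditionally SR. Compute the numbers $\eta_v$ for their conditional covariance. Each edge has two endpoints, so $\sum_v\eta_v\le2$. If $j$ coordinates other than $x,y$ remain, choose one of them, $v$, with $\eta_v\le2/j$. Let $D$ be its conditional variance.

- If $D<\alpha/6$, halt. Call this a halt of the first kind.
- Otherwise reveal $X_v$. If $\mathcal T$ fails, halt. Call this a halt of the second kind.

We bound the contributions of the three possible outcomes. Note that $\alpha/6\ge C_0$ by hypothesis.

*No halt.* The final conductance is $V_{xy}$. Multiplying the conditional estimates of Lemma 5, and summing $2/j$ and $4/j^2$, we obtain
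$$
\mathbb E[(\mathcal C/V_{xy})^r;\text{ no halt}]\le\exp\big(C(r\log n+r^2)/\alpha\big).
$$
Apply Markov's inequality with $r$ a small constant multiple of $\alpha t$. Since $\alpha t\ge C\log n$, the probability that there is no halt and $V_{xy}\le e^{-t}\mathcal C$ is at most $e^{-c\alpha t^2}$.

*A halt of the second kind.* By Lemma 1(i), this has probability at most $2ne^{-c\alpha}$.

*A halt of the first kind.* Condition on a history $\Gamma$ that ends in such a halt at $v$, and let $\mu=\mathbb E[X_v\mid\Gamma]$. Integrating Lemma 1(i) twice shows that, for any Bernoulli sum, $\Lambda(\pm1)$ lies between one third of the variance and the variance.

The upper bound gives $\mathbb E[\cosh(X_v-\mu)\mid\Gamma]\le e^{\alpha/6}$. Now condition further, on all coordinates except $x$ and $v$. By the lower bound, the conditional expectation of $\cosh(X_v-\mu)$ is at least $e^{V_{xv}/3}$, whatever the new conditional mean is. Hence $\mathbb E[e^{V_{xv}/3}\mid\Gamma]\le e^{\alpha/6}$, and
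$$
\mathbb P(V_*\ge\alpha\mid\Gamma)\le e^{-\alpha/6}.
$$
The histories $\Gamma$ are disjoint, so they contribute at most $e^{-\alpha/6}$ in total. Adding the three contributions proves the lemma. ∎

#### 4.1.5. Proof of Lemma 5

We use the notation of Lemma 2. Put $\mu=\mathbb EX_v$ and $\bar q_u=-L_{uv}/D$ for $u\ne v$, so that $\bar q$ is a probability vector. Call a value $s$ *near* if $|s-\mu|\le D/5$, and *far* otherwise.

*Conditional means.* Put $\zeta_a(s)=D(P_a(s)-P_a(s-1))/P(s)$. By Lemma 2(iii), $m_u^s$ is $\bar q_u$ times a convex combination of the $\zeta_a(s)$. Summing over $u$ shows that $\mu-s$ is also a convex combination of them.

For $a\ne a'$, let $P_{aa'}$ be the mass function with both $B_a$ and $B_{a'}$ omitted. Then
$$
\zeta_a(s)-\zeta_{a'}(s)=D(p_a-p_{a'})\frac{P_{aa'}(s)-2P_{aa'}(s-1)+P_{aa'}(s-2)}{P(s)}.
$$
The denominator is a convex combination of the three probabilities in the numerator. The law $P_{aa'}$ has mean within $2$ of $\mu$ and variance within $1/2$ of $D$. For large $C_0$, Lemma 1(iv) therefore gives
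$$
|m_u^s+\bar q_u(s-\mu)|\le C\bar q_u\Big(1+\frac{(s-\mu)^2}D\Big)\qquad(s\text{ near}). \tag{16}
$$
In particular, $|m_u^s|\le C\bar q_u(1+|s-\mu|)$ for near $s$.

For far values, use $P(s)|m_u^s|\le\sum_a\gamma_{ua}(P_a(s)+P_a(s-1))$. The Cauchy–Schwarz inequality and Lemma 1(i) for $P_a$ give
$$
\sum_{s\text{ far}}P(s)\,|m_u^s|\,(1+|s-\mu|)\le D\bar q_u\cdot C\sqrt D\,e^{-cD}\le C\bar q_u. \tag{17}
$$
Let $s_*$ be an integer closest to $\mu$. By Lemma 2(ii), each $m_u^s$ is nonincreasing in $s$, and $\sum_u|m_u^s-m_u^{s_*}|=|s-s_*|$. Thus, throughout the support,
$$
\sum_u|m_u^s|\le C(1+|s-\mu|). \tag{18}
$$

*Conditional covariances.* For $\psi$ indexed by $U\setminus v$, put
$$
K(\psi)=\operatorname{Var}_{\bar q}(\psi),\qquad\tilde L(\psi)=\min_{\psi_v}L(\psi),\qquad\mathcal E^s=L^s-\tilde L.
$$
The minimum is attained at $\psi_v=\bar q\cdot\psi$, where the edges at $v$ contribute $DK(\psi)$. Hence $\tilde L(\psi)\ge DK(\psi)$. We claim that
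$$
|\mathbb E\,\mathcal E^{X_v}(\psi)|\le CK(\psi), \tag{19}
$$
$$
|\mathcal E^s(\psi)|\le C_1(\sqrt D+|s-\mu|)K(\psi)\qquad(s\text{ near}), \tag{20}
$$
$$
\mathbb E\big[|\mathcal E^{X_v}(\psi)|;\ X_v\text{ far}\big]\le CK(\psi), \tag{21}
$$
where $C_1$ is absolute.

All these forms are unchanged when a constant is added to $\psi$. We may therefore assume $\bar q\cdot\psi=0$, so that $K(\psi)=\sum_u\bar q_u\psi_u^2$. With $h(s)=\psi\cdot m^s$, the law of total variance reads
$$
\tilde L(\psi)=\mathbb EL^{X_v}(\psi)+\mathbb Eh(X_v)^2.
$$
For near $s$, the linear term in (16) cancels in $h(s)$. Cauchy–Schwarz gives
$$
h(s)^2\le CK(\psi)\big(1+(s-\mu)^2/D\big)^2.
$$
The fourth central moment of $X_v$ is at most $3D^2+D$, so the near values contribute at most $CK(\psi)$ to $\mathbb Eh(X_v)^2$. For far $s$, Cauchy–Schwarz and (18) give
$$
h(s)^2\le C(1+|s-\mu|)\sum_u\psi_u^2|m_u^s|.
$$
By (17), the far values also contribute at most $CK(\psi)$. This proves (19).

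Next, sum Lemma 2(ii) between $s_*$ and $s$, using $\operatorname{Var}_q(\psi)\le\sum_uq_u\psi_u^2$. The sum telescopes, and
$$
|L^s(\psi)-L^{s_*}(\psi)|\le\sum_u\psi_u^2\,|m_u^s-m_u^{s_*}|.
$$
By (16), the right side is at most $C(1+|s-\mu|)K(\psi)$ for near $s$. By (16) and (17), its expectation over far values is at most $CK(\psi)$. Its full expectation is thus at most $C\sqrt DK(\psi)$. Together with (19), this gives $|\mathcal E^{s_*}(\psi)|\le C\sqrt DK(\psi)$. Now (20) and (21) follow by the triangle inequality, since the far values have probability at most $2e^{-cD}$.

*The conductance.* Put $\delta=C_1(\sqrt D+|X_v-\mu|)/D$. Choose $c_0$ small and $C_0$ large so that $\delta\le1/8$ on $\mathcal T$. Write $\mathcal E=\mathcal E^{X_v}$ and $\eta=\eta_v\le1$.

The restriction of $\phi$ to $U\setminus v$ minimizes $\tilde L$ under the same boundary conditions. It satisfies $\tilde L(\phi)=\mathcal C$ and $DK(\phi)=\eta\mathcal C$. Let $\chi$ vanish at $x$ and $y$, so that $\tilde L(\phi+\chi)=\mathcal C+\tilde L(\chi)$. On $\mathcal T$, (20) says that $-\delta DK\preceq\mathcal E\preceq\delta DK$. Therefore
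$$
\begin{aligned}
L^{X_v}(\phi+\chi)&\ge\mathcal C+\mathcal E(\phi)+\tfrac12DK(\chi)-2\delta D\sqrt{K(\phi)K(\chi)}\\
&\ge\mathcal C+\mathcal E(\phi)-2\delta^2\eta\,\mathcal C.
\end{aligned}
$$
If $\eta=0$, this gives $\mathcal C'\ge\mathcal C$, and we are done. Otherwise put $H=\mathcal E(\phi)/(DK(\phi))$. On $\mathcal T$ we have $|H|\le\delta$ and $\mathcal C'/\mathcal C\ge1+\eta(H-2\delta^2)\ge3/4$. Since $\log(1+u)\ge u-u^2$ for $|u|\le1/4$,
$$
\log(\mathcal C/\mathcal C')\le\eta Y,\qquad Y:=6\delta^2-H,\qquad|Y|\le2\delta.
$$

The near values outside $\mathcal T$ have probability at most $2e^{-cD}$, and $|H|\le C$ on them by (20). With (19) and (21), this gives $|\mathbb E[H;\mathcal T]|\le C/D$. Also $\mathbb E\delta^2\le C/D$. Hence $\mathbb E[Y;\mathcal T]\le C/D$.

Finally, put $a=r\eta$. The inequality $e^u\le1+u+\frac12u^2e^{|u|}$ yields
$$
\mathbb E[e^{aY};\mathcal T]\le1+Ca/D+2a^2\,\mathbb E[\delta^2e^{2a\delta};\mathcal T].
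$$
By Lemma 1(i), $\mathbb E[e^{c_1D\delta^2};\mathcal T]\le C$ for some absolute $c_1>0$. Use
$$
2a\delta\le\frac{c_1D\delta^2}2+\frac{2a^2}{c_1D},\qquad\delta^2\le\frac CD\,e^{c_1D\delta^2/2}.
$$
We conclude that
$$
\mathbb E[e^{aY};\mathcal T]\le1+\frac{Ca}D+\frac{Ca^2}De^{Ca^2/D}\le\exp\big(2C(a+a^2)/D\big).\qquad∎
$$

#### 4.1.6. Proof of Corollary 1

We have $\tilde\pi_i/\pi_i=\sum_j\tilde\pi_je^{-\Delta_{ij}}$. On $\mathcal A$, this implies
$$
|\pi_i/\tilde\pi_i-1|\le e^{2\varepsilon}\sum_j\tilde\pi_j|\Delta_{ij}|. \tag{22}
$$
Part (a) follows from (6) with $\varepsilon=1/10$, a union bound, and (22).

For (b), combine (7) with the identities $n\|\hat\theta-\theta\|^2=\sum_{i<j}\Delta_{ij}^2$ and $\sum_{i<j}R_{ij}=n\operatorname{tr}L^\dagger$. The second inequality in (b) follows from (7), (22) and Jensen's inequality.

For (c), take $\varepsilon=(R\log n)^{1/4}$. Then $\mathbb P(\mathcal A)\to1$, and (8) shows that $(\Delta_{ij}-Z_{ij})/\sqrt{R_{ij}}\to0$ in probability. The variable $Z_{ij}/\sqrt{R_{ij}}$ has variance one. It is a sum of independent centered terms, each bounded by $\sqrt{R_{ij}}\to0$. Lindeberg's theorem applies. ∎

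#### 4.1.7. Proof of Proposition 1

When the walker is at $i$, the current orientation has win vector $S+e_o-e_i$. The orientation therefore determines the position. Every move can be undone by a move of the same probability, so the chain on orientations is symmetric. Its long-run distribution is uniform on the class of the initial state.

Let $A$ be the set of items reachable from $o$ in the initial orientation. No arc leaves $A$, so the walker stays in $A$ and changes only arcs inside $A$. Consider any orientation that differs from the initial one only inside $A$ and has win vector $S+e_o-e_i$, with $i\in A$. The initial arcs on which the two differ decompose into directed cycles and a directed path from $o$ to $i$.

The walker can reverse one of these cycles by following a shortest path to it, going around it, and retracing the path. This changes no other arc and preserves reachability. After reversing all the cycles, it follows the path to $i$. Thus the class consists of exactly the orientations just described.

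Finally, $\sum_{l\in A}S_l$ is the total number of comparisons involving an item of $A$. So $N(S+e_o-e_i)=0$ for $i\notin A$. For $i\in A$, every orientation counted by $N(S+e_o-e_i)$ directs all arcs between $A$ and its complement into $A$. The count is therefore the number of states with position $i$, times a factor that does not depend on $i$. ∎

### 4.2. Proof of Theorem 2: Random sampling

On $\mathbf 1^\perp$, the Laplacian of the random graph is a sum of independent positive semidefinite matrices of norm at most $2$, with mean $dI$. The matrix Chernoff inequality (Tropp 2012, Theorem 1.1) shows that its least eigenvalue there is at least $d/2$, except with probability $ne^{-d/16}\le n^{-10}$. Adding comparisons cannot decrease $\lambda$, so $\lambda\ge kd/2$. By (9), $R\le16b/(kd)$. Apply Corollary 1(a) conditionally on the graph and the counts. ∎

### 4.3. Proof of Theorem 3: Information-theoretic lower bound

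We use Le Cam's two-point method. Let $\phi$ minimize (3), and put $w^t_l=w_le^{t\phi_l}$. Since $0\le\phi\le1$, each edge weight of the Laplacian at $w^t$ is within a factor $e^{|t|}$ of its value at $w$. This gives the statement about resistances.

Put $T=\phi\cdot(S-\mathbb E_wS)$ and $\Lambda(t)=\log\mathbb E_we^{tT}$. The likelihood ratio of $w^t$ to $w$ is $e^{tT-\Lambda(t)}$. Moreover $\Lambda''(t)\le e^{|t|}/R_{ij}$, so $\Lambda(\pm\tau)\le e^\tau\tau^2/(2R_{ij})$.

The targets under $w^\tau$ and $w^{-\tau}$ differ by $2\tau$. Every estimate is thus at distance at least $\tau$ from one of them. The two failure probabilities sum to at least
$$
\mathbb E_w\min_{t=\pm\tau}e^{tT-\Lambda(t)}\ge\exp\Big(-\frac{e^\tau\tau^2}{2R_{ij}}\Big)\,\mathbb E_we^{-\tau|T|}.
$$
By Jensen's inequality and $\mathbb E_wT^2=1/R_{ij}$, the last expectation is at least $e^{-\tau/\sqrt{R_{ij}}}$. ∎

### 4.4. Proof of Theorem 4: Inconsistency of Rank Centrality and MLE

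Let $M=k^3$, and take hubs $h_0,\dots,h_M$. Join $h_{t-1}$ to $h_t$ by $M$ internally disjoint paths of three edges, and call these paths block $t$. Along each path, from left to right, the scores are $1,2,4,1$. Then $n=2M^2+M+1$.

Consecutive hubs are at resistance at most $C/(kM)$, and every item is within resistance $C/k$ of a hub. The triangle inequality for resistances gives $R\le C/k$.

On a path, let $\hat p=(\hat p_1,\hat p_2,\hat p_3)$ be the fractions of comparisons won by the right endpoints of its edges. The mean of $\hat p$ is $p=(2/3,2/3,1/5)$. Write $q_l=1-p_l$ and $\hat q_l=1-\hat p_l$. By Hoeffding's inequality, with probability tending to one all these fractions are within $k^{-1/3}$ of their means. On this event both estimators exist, are unique, and are positive.

Fix a block, and put $\delta=\log(\pi'_{h_t}/\pi'_{h_{t-1}})$. Its true value is $0$. We show that each estimator satisfies an equation
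$$
\sum_{\text{paths in the block}}\Psi(\hat p,\delta)=0, \tag{23}
$$
where $\Psi$ is smooth on $(0,1)^3\times\mathbb R$ and
$$
\partial_\delta\Psi<0,\qquad\Psi(p,0)=0,\qquad\beta:=\frac12\sum_{l=1}^3p_lq_l\,\partial_l^2\Psi(p,0)<0. \tag{24}
$$

*Rank Centrality.* Write $y_0,\dots,y_3$ for the values of $\pi'$ along a path. Stationarity at the two interior items says that the flux $J=y_{l-1}\hat p_l-y_l\hat q_l$ is the same for $l=1,2,3$. Eliminating $y_1,y_2$ gives $J=y_0\Psi(\hat p,\delta)$, where
$$
\Psi(\hat p,\delta)=\frac{\hat p_1\hat p_2\hat p_3-e^\delta\hat q_1\hat q_2\hat q_3}{H(\hat p)},\qquad H(\hat p)=\hat p_2\hat p_3+\hat q_1\hat p_3+\hat q_1\hat q_2.
$$
The net stationary flux across any cut is zero, which gives (23). The numerator and denominator of $\Psi$ are affine in each $\hat p_l$. At $(p,0)$ the numerator vanishes, and its $l$-th partial derivative is $(4/45)/(p_lq_l)$. Also $\sum_l\partial_lH(p)=p_2-q_2=1/3$. Hence $\beta=-4/(135H(p)^2)<0$.

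*The MLE.* By the likelihood equations at the interior items, the observed fraction minus the fitted probability has a common value $J$ on the three edges of a path. Thus $J=\Psi(\hat p,\delta)$ is the unique solution of
$$
\sum_{l=1}^3\log\frac{\hat p_l-J}{\hat q_l+J}=\delta.
$$
Summing the likelihood equations over one side of a cut gives (23). Put $r_l=1/(p_lq_l)$ and $r=\sum_lr_l$, so that $(r_1,r_2,r_3)=(18,18,25)/4$. At $(p,0)$, implicit differentiation gives $\partial_l\Psi=r_l/r$ and
$$
r\,\partial_l^2\Psi=\sum_a(p_a-q_a)r_a^2\,(1_{a=l}-r_l/r)^2.
$$
Consequently
$$
\beta=\frac1{2r}\sum_a(p_a-q_a)r_a\Big(1-\frac{r_a}r\Big)=\frac1{2r}\cdot\frac{129-135}{61}<0.
$$

*Accumulation of the bias.* For a fixed $\gamma>0$, attach to each path the bounded variable
$$
W=\Psi(\hat p,-\gamma/k)\,1\{\|\hat p-p\|_\infty\le k^{-1/3}\}.
$$
The coordinates of $\hat p$ are independent, with variances $p_lq_l/k$ and third absolute central moments $O(k^{-3/2})$. Taylor's formula and (24) give
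$$
\mathbb EW=\frac{\beta+\gamma|\partial_\delta\Psi(p,0)|}k+O(k^{-3/2}).
$$
Choose $\gamma$ so small that $\mathbb EW\le\beta/(2k)$ for large $k$. By Hoeffding's inequality, the sum of the $M$ variables $W$ in a block is negative, except with probability $e^{-cM/k^2}=e^{-ck}$. The left side of (23) decreases in $\delta$. So, with probability tending to one, $\delta<-\gamma/k$ in every block, and $\pi'_{h_t}\le e^{-\gamma t/k}$ for all $t$.

Since $\delta<0$, every path has $\Psi(\hat p,\delta)\ge\Psi(\hat p,0)\ge-Ck^{-1/3}$. For Rank Centrality, use $y_l=(y_{l-1}\hat p_l-J)/\hat q_l$. For the MLE, use $y_l/y_{l-1}=(\hat p_l-J)/(\hat q_l+J)$. In both cases $y_1,y_2\le Cy_0$.

The items beyond the first $k^2$ blocks therefore have total mass at most $Cne^{-\gamma k}\le1/2$ for large $k$. The first $k^2$ blocks contain at most $3k^5$ items, so $\|\pi'\|\ge ck^{-5/2}$. On the other hand, $\|\tilde\pi\|\le Ck^{-3}$. The triangle inequality completes the proof. ∎

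## 5. Discussion

Reversing each comparison as it is crossed turns Rank Centrality into an estimator that is asymptotically efficient on every sequence of comparison graphs with $R\log n\to0$. The proof of Theorem 1 uses only that $p(s)\propto N(s)\prod_iw_i^{s_i}$ and that $S$ is strongly Rayleigh. Both facts hold for independent multinomial logit choices from sets of any size, since each choice contributes a linear factor to the generating polynomial. Theorem 1 therefore holds in that model as well. There $N(s)$ counts assignments of winners, $\pi$ is defined by (5), and $L=\operatorname{Cov}(S)$.

Three questions remain. First, we have not bounded the mixing time of the reversing walk or tested it numerically. The polynomial running time comes from approximating permanents, which is far slower than computing Rank Centrality. Second, the condition $R\log n\le c$ is necessary in order for reliable entrywise estimation, but small average error is possible without it, and our results say nothing about that regime. Third, our design is fixed before the outcomes are drawn, whereas Yang and Ma (2026) also allow a round of comparisons chosen after seeing outcomes.
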